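\documentclass[11pt]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{a4wide}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{convention}[theorem]{Convention}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\as}{\mathrel{:\!\cdot}}
\newcommand{\kl}{{(k,\ell)}}
\newcommand{\df}[1]{\textit{\textbf{#1}}}
\newcommand{\E}{\mathbb E}
\DeclareMathOperator{\cost}{cost}

\title{Analogical proportions between random words}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
An analogical proportion $a:b::c:d$ states that $a$ relates to $b$ in the way in which $c$ relates to $d$. In Anti\'c's algebraic framework such statements are justified by rewrite rules, and the $(k,\ell)$-fragment admits the rules with at most $k$ variables, each occurring at most $\ell$ times per side. We ask how large a fragment can be before it finds analogies in pure noise. We work in the algebra of non-empty words over a fixed alphabet of $q\geq2$ letters, with all words as constants, and choose $a,b,c$ independently and uniformly of length $n\to\infty$. If $k\to\infty$ and $(k\ell\log_qk)/n\to\theta$, there are two sharp thresholds. With high probability, the equation $a:b::c:\mathfrak x$ has no solution if $\theta<1$, has $q^{(\theta-1+o(1))n}$ solutions of length $n$ if $1<\theta\leq2$, and is solved by almost every word of length $n$ if $\theta>2$. If $k$ is fixed and $\ell$ is unrestricted, the equation passes from having no solution to being solved by almost every word of length $n$ at exactly $k=q(q-1)$.
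\end{abstract}

\maketitle

\section{Introduction}

\textbf{Analogical proportions} between words, such as $\textit{walk}:\textit{walked}::\textit{talk}:\textit{talked}$, are a standard tool of computational morphology. Formal models of them are due to \citet{Lepage98} and \citet{Stroppa06}, among others, and \citet{Murena20} solve analogical equations by minimizing description length. How frequent such proportions are has been studied empirically, on corpora, by \citet{Lepage04} and \citet{Fam17}.

\citet{Antic22} defines proportions in an arbitrary algebra by comparing sets of rewrite rules, called justifications. \citet{Antic24} divides this framework into \textbf{$(k,\ell)$-fragments}, in which a rule has at most $k$ variables and each occurs at most $\ell$ times per side. For words, he studies the two ends of the scale. He characterizes the monolinear fragment $(1,1)$ in his \S5.3, and he shows in his \S6 that the full framework $(\infty,\infty)$ strictly contains a letterwise version of Stroppa and Yvon's relation. The linear fragment $(\infty,1)$ and the comparison of different fragments are left open. Over $q$ letters, the monolinear relation contains $q^{2n+o(n)}$ of the $q^{4n}$ quadruples of words of length $n$, and the letterwise relation contains $(2q^2-q)^n$. Both are therefore exponentially unlikely to hold by accident.

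The \textbf{purpose of this paper} is to answer a question which this scale makes it possible to ask: \emph{from which fragment on do unrelated words stand in proportion?} The question is \textbf{motivated} by the use of proportions as evidence. A proportion says little about four words if four random words would satisfy it too. To our knowledge it has not been considered before. Throughout, we use the algebra of non-empty words over $q\geq2$ letters with all words as constants, and our results concern independent, uniformly random words of a common length $n\to\infty$.

We begin in \S\ref{s:tilings} by translating justifications into \textbf{tilings} of pairs of words. A local condition on a tiling guarantees the maximality which the definition of a proportion demands.

In \S\ref{s:few}, we show that the \textbf{critical number of variables} is $q(q-1)$. With fewer variables, almost no equation $a:b::c:\mathfrak x$ has a solution. With $q(q-1)$ variables, almost every quadruple is a proportion once $\ell\geq(1+\epsilon)n/q^2$, and the constant is sharp (Theorem~\ref{t:critical}). In particular, almost every quadruple is a proportion in the full framework.

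In \S\S\ref{s:counting}--\ref{s:threshold}, we prove our main result, the \textbf{Threshold Theorem}~\ref{t:threshold}. It says that for $k\to\infty$ the two parameters act only through
\[
\theta=\lim_{n\to\infty}\frac{k\ell\log_qk}{n}.
\]
Random equations become solvable at $\theta=1$. For $1<\theta\leq 2$ they have $q^{(\theta-1+o(1))n}$ solutions of length $n$, and for $\theta>2$ almost every word of that length is a solution. For linear rules, the two transitions thus occur at $n/\log_qn$ and at $2n/\log_qn$ variables. Under the same assumptions, the total number of proportions is $q^{(2+\min\{\theta,2\}+o(1))n}$ (Theorem~\ref{t:counting}). It follows that the \textbf{hierarchy} of fragments does not collapse on words (Corollary~\ref{c:hierarchy}).

Several ingredients have precedents. The scale $n/\log n$ is that of the parsing of \citet{Lempel76} and of the parsing of one word into factors of another by \citet{Ziv93}, and linear rules are related to common string partitions \citep{Goldstein05}. Our upper bounds count alignments, as \citet{Chvatal75} do. Our construction borrows the idea of absorption from \citet{Rodl06}. The difficulty particular to proportions is that two words must be cut simultaneously, with limited reuse of the pieces, and so that the resulting pattern matches in only one way. For a given pattern, uniqueness of matches is studied by \citet{Freydenberger06}.

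\section{Preliminaries}\label{s:prelim}

We recall the definitions of \citet[\S2 and \S5]{Antic24}, specialized to words.

Fix an alphabet $A$ of $q\geq2$ letters, two of which are called $0$ and $1$. All logarithms are to base $q$. The \df{word algebra} $(A^+,\cdot,A^+)$ consists of the non-empty words under concatenation, with a constant for every word. Brackets play no role, so we regard a \df{term} as a non-empty word over letters and variables. An \df{assignment} $\varphi$ sends variables to non-empty words, and $\varphi(s)$ is then an \df{instance} of the term $s$.

A \df{rule} $s\to t$ is a pair of terms such that every variable of $t$ occurs in $s$. For $k,\ell\in\{1,2,\ldots,\infty\}$, it is a \df{$(k,\ell)$-rule} iff it uses only the first $k$ of the variables $x_1,x_2,\ldots$, each at most $\ell$ times in $s$ and at most $\ell$ times in $t$. It \df{justifies} $a\to b$ iff $a=\varphi(s)$ and $b=\varphi(t)$ for some assignment $\varphi$.

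\begin{definition}\label{d:proportion}
Let $\uparrow^\kl(a\to b\as c\to d)$ be the set of $(k,\ell)$-rules which justify both $a\to b$ and $c\to d$. We call them the \df{$(k,\ell)$-justifications} of the \df{arrow proportion} $a\to b\as c\to d$. The arrow proportion \df{holds} in the $(k,\ell)$-fragment iff this set is non-empty and is not properly contained in $\uparrow^\kl(a\to b\as c\to d')$ for any $d'\in A^+$. We write $a:b::_\kl c:d$ iff
\[
a\to b\as c\to d,\qquad b\to a\as d\to c,\qquad c\to d\as a\to b,\qquad d\to c\as b\to a
\]
all hold in that fragment. In this case $d$ is a \df{solution} of $a:b::_\kl c:\mathfrak x$.
\end{definition}

The general definition also refers to trivial rules, which justify every arrow, and has a clause for arrows with only trivial justifications. Neither matters here. A rule $s\to t$ can justify $a\to b$ only if $|b|\leq|t|\,|a|$, so no rule is trivial, and every arrow is justified by a rule without variables.

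Following \citet{Antic22}, we call a justification of $a\to b\as c\to d$ \df{characteristic} iff it justifies no arrow $c\to d'$ with $d'\neq d$. We call $(a,b,c,d)$ \df{$(k,\ell)$-certified} iff each of the four arrow proportions has a characteristic $(k,\ell)$-justification.

\begin{fact}\label{f:certified}
Let $(a,b,c,d)$ be $(k,\ell)$-certified. Then $a:b::_{(k',\ell')}c:d$ for all $k'\geq k$ and $\ell'\geq\ell$. Moreover, $(ae,bf,ce,df)$ is $(k,\ell)$-certified for all words $e,f$.
\end{fact}
\begin{proof}
A set of justifications with a characteristic member is non-empty and is contained in no competing set. For the second claim, append $e$ and $f$ to the appropriate sides of the four rules. They remain characteristic because concatenation is cancellative.
\end{proof}

\begin{convention}
Limits refer to $n\to\infty$, possibly along a subsequence, and $k$ and $\ell$ may depend on $n$. Inequalities in asymptotic arguments are asserted for large $n$. \df{Random words} of given lengths are uniform and independent. An event holds \df{with high probability} (\df{whp}) iff its probability tends to $1$.
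\end{convention}

The factors of length $\lambda$ at two different positions of a random word are equal with probability $q^{-\lambda}$. This is true even if they overlap, as one sees by exposing the letters from left to right.

Besides the inequalities of Markov and Chebyshev, we use that of \citet{McDiarmid89}. If $Y$ is a function of at most $N$ independent random variables, and changing one of them changes $Y$ by at most $\Delta$, then
\begin{equation}\label{e:mcdiarmid}
\Pr(Y\leq\E Y-x)\leq\exp\left(-\frac{2x^2}{N\Delta^2}\right)\qquad\text{for all }x>0.
\end{equation}

\section{Tilings}\label{s:tilings}

A term with two assignments cuts a pair of words into pairs of factors. In this section, we go the other way and build characteristic justifications from such cuttings.

\begin{definition}
A \df{tile} is a pair $\tau=(o,u)$ of non-empty words, and its \df{size} is $|o|+|u|$. It is \df{constant} if $o=u$ and \df{proper} otherwise. A \df{tiling} of $(a,c)$ is a sequence $S=(o_1,u_1)\ldots(o_r,u_r)$ of tiles with $a=o_1\ldots o_r$ and $c=u_1\ldots u_r$. We write $S(\tau)$ for the number of occurrences of $\tau$ in $S$, and for finite $\ell$ we put
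\[
\cost_\ell(S):=\sum_{\tau\text{ proper}}\lceil S(\tau)/\ell\rceil.
\]
The tiling is \df{rigid} iff every occurrence of a proper tile $(o,u)$ with $|u|\geq2$ stands immediately between constant tiles $(v,v)$ and $(w,w)$ such that $v$ occurs only once in $vu$ and $w$ occurs only once in $uw$.
\end{definition}

Concatenations of rigid tilings are rigid, and the cost is subadditive under concatenation. Two words of equal length have a \df{letterwise tiling}, whose tiles are pairs of letters.

\begin{lemma}[Tiling Lemma]\label{l:tiling}
Let $S$ be a rigid tiling of $(a,c)$ with $\cost_\ell(S)\leq k$. Let $T$ be a tiling of $(b,d)$ with $T(\tau)\leq S(\tau)$ for all proper tiles $\tau$. Then $a\to b\as c\to d$ has a characteristic $(k,\ell)$-justification.
\end{lemma}
\begin{proof}
Reserve $\lceil S(\tau)/\ell\rceil$ variables for each proper tile $\tau$. Replace the occurrences of $\tau$ in $S$ by these variables, using each at least once and at most $\ell$ times. Replace its occurrences in $T$ by the same variables, using each at most $\ell$ times. Replace every constant tile $(w,w)$ by $w$. This turns $S$ and $T$ into the sides of a $(k,\ell)$-rule $s\to t$. The first components of the tiles show that it justifies $a\to b$, and the second components show that it justifies $c\to d$.

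As in the Uniqueness Lemma of \citet{Antic22}, it now suffices to show that only one assignment of the variables of $s$ yields $c$. Write $S=(o_1,u_1)\ldots(o_r,u_r)$. Any such assignment gives a factorization $c=u'_1\ldots u'_r$ into non-empty words, with $u'_i=u_i$ whenever the $i$-th tile is constant. Put $p_i:=|u_1\ldots u_i|$ and $p'_i:=|u'_1\ldots u'_i|$, so that $p_0=p'_0$ and $p_r=p'_r$.

Suppose that $p'_i<p_i$ for some $i$, and take the least such $i$. Then
\[
p_{i-1}\leq p'_{i-1}<p'_i<p_i.
\]
Hence $1\leq|u'_i|<|u_i|$, so the $i$-th tile is proper, and by rigidity it is followed by a constant tile $(w,w)$. The occurrence of $w=u'_{i+1}$ after position $p'_i$ is a second occurrence of $w$ in $u_iw$, a contradiction.

Suppose that $p'_{i-1}>p_{i-1}$ for some $i$, and take the greatest such $i$. Then
\[
p_{i-1}<p'_{i-1}<p'_i\leq p_i.
\]
Again $1\leq|u'_i|<|u_i|$, so the $i$-th tile is preceded by a constant tile $(v,v)$. The occurrence of $v=u'_{i-1}$ ending at position $p'_{i-1}$ is a second occurrence of $v$ in $vu_i$, a contradiction. Thus $u'_i=u_i$ for all $i$.
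\end{proof}

\begin{example}
The rigid tiling $(1,1)(0,00)(1,1)(00,0)$ and the tiling $(00,0)(11,11)(0,00)$ yield the characteristic justification $1x_11x_2\to x_211x_1$ of $10100\to00110\as10010\to01100$.
\end{example}

\begin{remark}
Separating the variables by non-empty constants does not suffice for uniqueness, contrary to an assertion in the first proof of \citet[\S6]{Antic24}. For example, $x_10x_2$ takes the value $0000$ under two assignments. Rigidity takes the place of that assertion here.
\end{remark}

\section{Few variables}\label{s:few}

In this section, we determine the least number of variables which puts random words in proportion. Let $\mathcal M$ be the set of the
\[
\kappa:=q(q-1)
\]
pairs of distinct letters. For words $a,c$ of equal length, let $\mu(a,c)$ be the greatest number of times that a tile of $\mathcal M$ occurs in the letterwise tiling of $(a,c)$. For random words of length $n$, we have $\mu(a,c)/n\to q^{-2}$ in probability.

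\begin{theorem}[Critical Fragment Theorem]\label{t:critical}
Let $a,b,c,d$ be random words of length $n$. Whp the following hold for all $k$ and $\ell$ simultaneously.
\begin{enumerate}
\item If $k<\kappa$, or if $k=\kappa$ and $\ell<\mu(a,c)$, then $a:b::_\kl c:\mathfrak x$ has no solution of any length.
\item If $k\geq\kappa$ and $\ell\geq\max\{\mu(a,c),\mu(b,d)\}$, then $(a,b,c,d)$ is $(k,\ell)$-certified.
\item We have $a:b::_{(\kappa,\ell)}c:d$ iff $\ell\geq\max\{\mu(a,c),\mu(b,d)\}$.
\end{enumerate}
\end{theorem}
\begin{proof}
(1) Put $z:=\lceil3\log n\rceil$ and $j:=\lceil\sqrt n\rceil$. Except with probability at most $2n^2q^{-z}\leq2/n$, no word of length $z$ occurs in both $a$ and $b$, and none occurs twice in $c$.

Call a tile \emph{short} if both components have length less than $z$. Let $\mathcal C$ be the set of the $q$ constant pairs of letters. There are $n^{O(1)}$ sets $\mathcal D\neq\mathcal M$ of at most $\kappa$ short proper tiles. Each contains at most $\kappa-1$ tiles of size two, so
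\[
\sum_{(o,u)\in\mathcal C\cup\mathcal D}q^{-|o|-|u|}\leq\frac1q+\frac{\kappa-1}{q^2}+\frac1{q^3}=1-\frac1{q^2}+\frac1{q^3}=:\omega<1.
\]
The probability that some concatenation of $j$ tiles from $\mathcal C\cup\mathcal D$ starts at a given pair of positions of $a$ and $c$ is therefore at most $\omega^j$. By the union bound, whp this happens for no such $\mathcal D$ and no pair of positions.

Assume that these events hold, that $k\leq\kappa$, and that $d^*$ is a solution. Let $s\to t$ be a $(k,\ell)$-justification of $b\to a\as d^*\to c$. Its two assignments turn $t$ into a tiling of $(a,c)$, in which we split all constant tiles into pairs of letters. Each proper tile comes from a variable, which also occurs in $s$. Its first component is thus a common factor of $a$ and $b$ and has length less than $z$. So the tiling has at least $n/z$ tiles.

A tile which is not short has a second component of length at least $z$, and hence occurs only once. There are at most $\kappa$ such tiles, so some $(n/z-\kappa)/(\kappa+1)\geq j$ consecutive tiles are short. The set of short proper tiles in the tiling must therefore be $\mathcal M$. This forces $k=\kappa$, with exactly one variable for each tile of $\mathcal M$. The tiling is then the letterwise one, and some variable occurs $\mu(a,c)$ times in $t$. Hence $\ell\geq\mu(a,c)$.

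(2) Whp every tile of $\mathcal M$ occurs in the letterwise tilings of both $(a,c)$ and $(b,d)$. Giving each tile of $\mathcal M$ its own variable turns these tilings into terms $s$ and $t$ of length $n$ with the same variables. Since variables have non-empty values, a word of length $n$ is an instance of $s$, or of $t$, in at most one way. So the $(k,\ell)$-rules $s\to t$ and $t\to s$ provide all four characteristic justifications.

(3) One direction is (2). For the other, apply (1) to $a:b::c:\mathfrak x$ and to $b:a::d:\mathfrak x$.
\end{proof}

The rule in (2) is obtained by letterwise anti-unification. It is the word analogue of the rule which \citet[\S7]{Antic24} uses for trees. Part (1) shows that, for random words, no other way of cutting saves even one variable.

\section{Counting justifications}\label{s:counting}

We now turn to arbitrary finite $k$ and $\ell$ and prove upper bounds. In this section, we put
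\[
m:=k\ell\qquad\text{and}\qquad Q:=\sum_{i=0}^m\binom ni.
\]
If $m=o(n)$, then $Q=q^{o(n)}$. The \df{weight} of a term is the number of its occurrences of letters.

\begin{lemma}\label{l:count}
Let $0\leq p\leq n$, and let $a,b,c,d$ range over $A^n$.
\begin{enumerate}
\item At most $Q^4q^{2n-p}$ pairs $(a,c)$ consist of two instances of one term of weight $p$ with at most $m$ occurrences of variables.
\item Given $a$, there are at most $Q^3k^mq^p$ words $b$ such that $a\to b$ is justified by a $(k,\ell)$-rule whose right side has weight $p$.
\item Given $(a,c)$, there are at most $Q^5k^mq^p$ pairs $(b,d)$ such that $a\to b\as c\to d$ has a $(k,\ell)$-justification whose right side has weight $p$.
\end{enumerate}
\end{lemma}
\begin{proof}
A family of at most $m$ disjoint non-empty intervals in $\{1,\ldots,n\}$ is determined by its sets of first and of last positions. So there are at most $Q^2$ such families.

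For (1), choose $a$, then the intervals which the variables occupy in $a$ and in $c$, and then the $n-p$ letters of $c$ inside its intervals. The other letters of $c$ are copied from $a$.

For (2) and (3), name the variables of the rule $s\to t$ in the order of their first occurrences in $s$. The term $t$ has length at most $n$. It is determined by the positions of its variables, their names, and its letters, which leaves at most $Qk^mq^p$ possibilities. The values of the variables are determined by the intervals of $a$ which their first occurrences in $s$ occupy. These intervals and $t$ determine $b$. A second family of intervals, in $c$, determines $d$.
\end{proof}

Let $\Pi_\kl(n)$ be the number of quadruples of words of length $n$ with $a:b::_\kl c:d$.

\begin{proposition}\label{p:upper}
We have
\[
\Pi_\kl(n)\leq(n+1)^2Q^9k^{k\ell}q^{2n}.
\]
For random words $a,b,c$ of length $n$, the probability that $a:b::_\kl c:\mathfrak x$ has a solution of any length is at most $(n+1)Q^4(k^{k\ell}q^{-n})^{1/2}$.
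\end{proposition}
\begin{proof}
For each proportion, choose justifications of $a\to b\as c\to d$ and of $b\to a\as d\to c$, and let $p$ and $p'$ be the weights of their right sides. Fix $p$ and $p'$. Choosing first $(a,c)$ and then $(b,d)$, we find from Lemma~\ref{l:count}(1) and (3) that there are at most $Q^9k^mq^{2n+p-p'}$ such proportions. Choosing in the opposite order gives $Q^9k^mq^{2n+p'-p}$. The smaller bound is at most $Q^9k^mq^{2n}$, and we sum over $p$ and $p'$.

If $d$ is a solution, then $b\to a\as d\to c$ has a justification $s\to t$. This rule justifies $b\to a$, and both $a$ and $c$ are instances of $t$. By Lemma~\ref{l:count}(1) and (2), the probability that this happens with $t$ of weight $p$ is at most
\[
\min\{Q^4q^{-p},\,Q^3k^mq^{p-n}\}\leq Q^4(k^mq^{-n})^{1/2}.
\]
Summing over $p$ gives the second claim.
\end{proof}

\section{Random tilings}\label{s:random}

In this section, we construct tilings which match the bounds of \S\ref{s:counting}. Most of a random pair will be covered by tiles of size slightly below $\log k$, separated by short constant tiles which make the tiling rigid. Two random pairs then contain almost the same large tiles. The difference is broken into tiles of bounded size, for which a surplus is set aside in advance.

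Fix an integer $\rho\geq1$ and put $C:=\rho+3$. A tile is \df{small} iff both components have length at most $C$. If $1\leq|u|\leq|o|\leq C|u|$, we can \df{chop} $(o,u)$ into $|u|$ small tiles whose second components are letters. This tiling is rigid. If $1\leq|o|\leq|u|\leq C|o|$, we can likewise chop $(o,u)$ into $|o|$ small tiles, but the result need not be rigid.

\subsection{Marks}

For a positive integer $N$, put
\[
h(N):=\lceil N^{7/8}\rceil\qquad\text{and}\qquad\lambda(N):=\lceil\tfrac54\log N\rceil.
\]
At \df{scale} $N$, a \df{window} of a word $y$ is an interval of $h(N)$ positions. A \df{mark} of a window $W$ in $y$ is a word of length $\lambda(N)$ which occurs exactly once in $y$, with this occurrence inside $W$.

\begin{lemma}\label{l:marks}
Let $N$ be large, let $y$ be a random word of length at most $3N$, and let $W$ be a fixed window at scale $N$. With probability at least $1-\exp(-\sqrt N)$, there are at least $h(N)/4$ marks of $W$ in $y$.
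\end{lemma}
\begin{proof}
Write $h=h(N)$ and $\lambda=\lambda(N)$, and let $Y$ be the number of marks. Each of the $h-\lambda+1$ factors of length $\lambda$ in $W$ has another occurrence with probability at most $3Nq^{-\lambda}\leq3N^{-1/4}$. Hence $\E Y\geq h/2$. Changing one letter alters the set of occurrences of at most $2\lambda$ words of length $\lambda$, and so changes $Y$ by at most $2\lambda$. By \eqref{e:mcdiarmid},
\[
\Pr(Y\leq h/4)\leq\exp\left(-\frac{h^2}{96N\lambda^2}\right)\leq\exp(-\sqrt N).\qedhere
\]
\end{proof}

\subsection{Absorption}

The two pairs in the next lemma have the same length and the same distribution. Nevertheless, one of them can be made to contain more of \emph{every} small proper tile than the other.

\begin{lemma}[Absorption Lemma]\label{l:absorption}
There is an $\eta>0$, depending only on $q$ and $C$, with the following property. Let $a,b,c,d$ be random words of length $R\to\infty$. Whp there are a rigid tiling $S$ of $(a,c)$ and a tiling $T$ of $(b,d)$, all of whose proper tiles are small, such that
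\[
S(\tau)\geq T(\tau)+\eta R\qquad\text{for every small proper tile }\tau.
\]
\end{lemma}
\begin{proof}
Let $v:=10^C$. If $|u|\leq C$, then $v$ occurs only once in $vu$ and only once in $uv$. List every small proper tile once, and put $(v,v)$ before, between, and after them. This is a rigid tiling of some pair $G$. The list is closed under exchanging components, so both components of $G$ have the same length $g$.

Let $w=w_1w_2\ldots$ be a word in which every word of length two occurs at least $2g+1$ times. The pair $G':=(00w0,0w00)$ has the tiling
\[
(00,0)\,(w,w)\,(0,00).
\]
Its letterwise tiling, on the other hand, has the tile $(w_i,w_{i+1})$ at position $i+2$ for $1\leq i<|w|$, and so contains every pair of letters at least $2g+1$ times.

Divide $(a,c)$ into consecutive cells of length $g$, and $(b,d)$ into cells of length $|w|+3$, ignoring remainders. Let $\eta>0$ be sufficiently small and put $p:=\lceil2\eta R\rceil$. By Chebyshev's inequality, whp at least $2p$ cells of $(a,c)$ equal $G$, at least $p$ cells of $(b,d)$ equal $G'$, and in both letterwise tilings the number of occurrences of each pair of letters is within $R^{2/3}$ of $R/q^2$.

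Obtain $S$ from the letterwise tiling of $(a,c)$ by retiling $2p$ copies of $G$ as above. This tiling is rigid. Obtain $T$ from the letterwise tiling of $(b,d)$ by retiling $p$ copies of $G'$. For $\tau\in\mathcal M$,
\[
S(\tau)-T(\tau)\geq-2R^{2/3}-2pg+p(2g+1)=p-2R^{2/3}\geq\eta R.
\]
Every other small proper tile has $S(\tau)=2p$ and $T(\tau)\leq p$.
\end{proof}

\subsection{Matching}

We allow the two components to have different lengths, as this is needed for solving equations.

\begin{proposition}\label{p:matching}
Let $n/\rho\leq n_1,n_2\leq n$ and $k,\ell\leq n$, and suppose that
\[
k\to\infty\qquad\text{and}\qquad\liminf\frac{k\ell\log k}{n_1+n_2}>1.
\]
Let $a,b,c,d$ be random words with $|a|=|b|=n_1$ and $|c|=|d|=n_2$. There is a constant $\delta>0$ such that whp some rigid tiling $S$ of $(a,c)$ and some tiling $T$ of $(b,d)$ satisfy:
\begin{enumerate}
\item $T(\tau)\leq S(\tau)$ for every proper tile $\tau$;
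\item $T(\tau)+n^{9/10}\leq S(\tau)$ for every small proper tile $\tau$;
\item $\cost_\ell(S)\leq(1-\delta)k$.
\end{enumerate}
\end{proposition}
\begin{proof}
Fix $0<\epsilon<1/2$ with $n_1+n_2\leq(1-2\epsilon)k\ell\log k$. We work at the scale
\[
L:=\lfloor(1-\epsilon)\log k\rfloor,
\]
write $h=h(L)$ and $\lambda=\lambda(L)$, and put
\begin{gather*}
R:=\lceil n/L^2\rceil,\qquad D:=\lceil n/L^3\rceil,\qquad M:=\lfloor n/L^5\rfloor,\\
B_1:=\left\lfloor\frac{n_1-R-3D}M\right\rfloor,\qquad
B_2:=\left\lfloor\frac{n_2-R-D}M\right\rfloor,\qquad
r:=\left\lceil\frac{B_1+B_2}L\right\rceil.
\end{gather*}
Since $L\to\infty$ and $L\leq\log n$, we have $M=o(D)$, $D=o(R)$, and $D=n^{1-o(1)}$. Moreover, $B_i\sim n_i/M=\Theta(L^5)$ and $r=\Theta(L^4)$, and both $B_1/B_2$ and $B_2/B_1$ are at most $\rho+1$. The number $K$ of tiles of size at most $L+2h$ satisfies
\begin{equation}\label{e:K}
K\leq(L+2h)^2q^{L+2h}=k^{1-\epsilon+o(1)}.
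\end{equation}

\smallskip\noindent\emph{Step 1: Tiling one block.}
A \emph{block} is a pair $(\alpha,\gamma)\in A^{B_1}\times A^{B_2}$. For $0\leq j\leq r$, let $V_j$ be the window of $\alpha$, and $W_j$ the window of $\gamma$, which is preceded by exactly
\[
2h+\lfloor j(B_1-5h)/r\rfloor\qquad\text{and}\qquad h+\lfloor j(B_2-3h)/r\rfloor
\]
letters, respectively. There are $2h$ letters before $V_0$ and after $V_r$, and $h$ letters before $W_0$ and after $W_r$. Consecutive windows are separated by $\Theta(L)$ letters. Let $y_j$ be the factor of $\gamma$ from the beginning of $W_{j-1}$ to the end of $W_{j+1}$, where $W_{-1}:=W_0$ and $W_{r+1}:=W_r$. Its length is at most $2L+2+h\leq3L$.

Call the block \emph{good} if, for every $j$, some mark $w_j$ of $W_j$ in $y_j$ occurs inside the window $V_j$ of $\alpha$, and \emph{bad} otherwise. The window $V_j$ contains $\lfloor h/\lambda\rfloor$ disjoint factors of length $\lambda$, and in a random block these are independent of each other and of $\gamma$. By Lemma~\ref{l:marks}, a random block is bad with probability at most
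\begin{equation}\label{e:bad}
(r+1)\left(\exp(-\sqrt L)+\exp\left(-\tfrac14\lfloor h/\lambda\rfloor\,h\,q^{-\lambda}\right)\right)\leq L^{-5},
\end{equation}
because $\lfloor h/\lambda\rfloor hq^{-\lambda}=L^{1/2-o(1)}$.

For every good block, fix once and for all such words $w_j$ and their occurrences. They cut the block into a left margin, the tiles
\[
(w_0,w_0)(o_1,u_1)(w_1,w_1)\ldots(o_r,u_r)(w_r,w_r),
\]
and a right margin. We call the tiles $(o_j,u_j)$ the \emph{pieces} of the block. They are not small, and their size is at most $(B_1+B_2)/r+2h\leq L+2h$. In each margin, the first component has length between $2h$ and $3h$, and the second between $h$ and $2h$. So the two margins can be chopped rigidly into a total of at most $4h$ small tiles. The resulting tiling of the block is rigid, since $w_{j-1}u_j$ lies inside $y_{j-1}$ and $u_jw_j$ lies inside $y_j$.

\smallskip\noindent\emph{Step 2: Tiling a pair.}
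Set aside the first $R$ letters of $a$ and of $c$. For the analysis, extend $a$ by infinitely many further random letters. Now repeat the following $M$ times. Read the next $B_1$ letters $\alpha$ of $a$ and the next $B_2$ letters $\gamma$ of $c$. If $(\alpha,\gamma)$ is good, tile it as in Step~1. If it is bad, read $B_2$ more letters $\alpha'$ of $a$ and chop $(\alpha\alpha',\gamma)$. This can be done rigidly, as $B_2\leq B_1+B_2\leq CB_2$.

Each round reads letters which have not been examined before, so the $M$ blocks $(\alpha,\gamma)$ are independent and uniform. By \eqref{e:bad} and Markov's inequality, whp at most $ML^{-4}$ of them are bad. The bad blocks then use at most $n/L^4=o(D)$ additional letters of $a$. Hence the procedure stays within the original word $a$, and it leaves $3D+o(D)$ letters of $a$ and $D+o(D)$ letters of $c$. We chop this remainder rigidly.

We have obtained a rigid tiling $S_1$ of $(a,c)$ without its first $R$ positions. Every proper tile of $S_1$ is either a piece or small, and there are at most $4hM+O(D)=O(D)$ small ones. The same procedure, applied independently to $(b,d)$, whp gives a tiling $T_1$ with the same properties.

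\smallskip\noindent\emph{Step 3: Comparing the pieces.}
Let $P_\tau$ and $P'_\tau$ be the numbers of occurrences of $\tau$ as a piece in the two runs of $M$ rounds. Thanks to the extensions, these are always defined. They are independent and identically distributed, and each is a sum of $M$ independent variables with values in $[0,r]$. Hence $\operatorname{Var}P_\tau\leq r\,\E P_\tau$. Also $\sum_\tau\E P_\tau\leq Mr$. The Cauchy--Schwarz inequality, \eqref{e:K}, and $k\leq n$ give
\[
\E\sum_\tau|P_\tau-P'_\tau|\leq\sum_\tau\sqrt{2r\,\E P_\tau}\leq r\sqrt{2KM}\leq n^{1-\epsilon/2+o(1)}.
\]
So whp $\sum_\tau|P_\tau-P'_\tau|\leq n^{1-\epsilon/3}$.

For every $\tau$ with $P'_\tau>P_\tau$, select $P'_\tau-P_\tau$ occurrences of the piece $\tau$ in $T_1$. Discard the tiling of every block which contains a selected occurrence, and chop that block instead. This may destroy rigidity, which is not required on this side. It adds $O(L^5n^{1-\epsilon/3})=o(D)$ small tiles. The resulting tiling $T_2$ has $O(D)$ small proper tiles, and $T_2(\tau)\leq S_1(\tau)$ for every proper tile $\tau$ which is not small.

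\smallskip\noindent\emph{Step 4: Absorbing the small tiles.}
Apply the Absorption Lemma~\ref{l:absorption} to the first $R$ letters of the four words. Whp it gives tilings $S_0$ and $T_0$, and we put $S:=S_0S_1$ and $T:=T_0T_2$. For every small proper tile $\tau$,
\[
S(\tau)-T(\tau)\geq\eta R-O(D)\geq n^{9/10}.
\]
Together with Step~3, this proves (1) and (2).

The tiling $S$ is rigid. It contains at most $K$ different proper tiles, with at most
\[
Mr+R+O(D)=(1+o(1))(n_1+n_2)/L
\]
occurrences in total. Therefore
\[
\cost_\ell(S)\leq(1+o(1))\frac{n_1+n_2}{\ell L}+K\leq\left(\frac{1-2\epsilon}{1-\epsilon}+o(1)\right)k,
\]
which proves (3) with $\delta:=\epsilon/2$.
\end{proof}

\begin{corollary}\label{c:certified}
Let $n/\rho\leq n'\leq n$, let $k\to\infty$, and suppose that $\liminf(k\ell\log k)/n'>2$. Here $k$ and $\ell$ may be infinite. Then four random words of length $n'$ are whp $(k,\ell)$-certified.
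\end{corollary}
\begin{proof}
Replacing $k$ and $\ell$ by $\min\{k,n\}$ and $\min\{\ell,n\}$ preserves the assumptions and strengthens the conclusion. By Proposition~\ref{p:matching} with $n_1=n_2=n'$ and the Tiling Lemma~\ref{l:tiling}, whp $a\to b\as c\to d$ has a characteristic $(k,\ell)$-justification. The same holds for the other three arrow proportions, because permuting the four words does not change their distribution.
\end{proof}

\section{Threshold Theorem}\label{s:threshold}

We now combine the upper bounds with the construction. The two theorems of this section assume that
\begin{equation}\label{e:theta}
k\to\infty\qquad\text{and}\qquad\frac{k\ell\log k}n\to\theta\in[0,\infty].
\end{equation}
The case $\theta=\infty$ includes the linear fragment and the full framework. If $\theta$ is finite, then $k\ell=o(n)$, so that in Proposition~\ref{p:upper}
\begin{equation}\label{e:small}
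Q=q^{o(n)}\qquad\text{and}\qquad k^{k\ell}=q^{\theta n+o(n)}.
\end{equation}

\begin{theorem}[Counting Theorem]\label{t:counting}
Under \eqref{e:theta}, we have
\[
\Pi_\kl(n)=\begin{cases}q^{(2+\theta+o(1))n}&\text{if }\theta\leq2,\\(1-o(1))\,q^{4n}&\text{if }\theta>2.\end{cases}
\]
\end{theorem}
\begin{proof}
The case $\theta>2$ is Corollary~\ref{c:certified} with $n'=n$. For $\theta\leq2$, the upper bound follows from Proposition~\ref{p:upper} and \eqref{e:small}. For $\theta=0$, the $q^{2n}$ quadruples $(a,b,a,b)$ give the lower bound, since rules without variables certify them.

Let $0<\theta\leq2$, fix $0<\xi<\theta/2$, and put $n':=\lceil\xi n\rceil$. By Corollary~\ref{c:certified} with $\rho:=\lceil1/\xi\rceil$, there are $(1-o(1))q^{4n'}$ certified quadruples of words of length $n'$. Appending words $e,f$ of length $n-n'$ as in Fact~\ref{f:certified} gives $(1-o(1))q^{2n+2n'}$ different proportions between words of length $n$. Now let $\xi$ tend to $\theta/2$.
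\end{proof}

The Counting Theorem gives the \emph{expected} number of solutions of length $n$ of a random equation. For $\theta\leq2$, this expectation could still be due to a few exceptional equations. Our main result shows that for $\theta>1$ it is not.

\begin{theorem}[Threshold Theorem]\label{t:threshold}
Assume \eqref{e:theta}. Let $a,b,c$ be random words of length $n$, and let $Z$ be the number of solutions of $a:b::_\kl c:\mathfrak x$ which have length $n$.
\begin{enumerate}
\item If $\theta<1$, then whp the equation has no solution of any length.
\item If $1<\theta\leq2$, then whp $Z>0$, and $(\log Z)/n\to\theta-1$ in probability.
\item If $\theta>2$, then $Z/q^n\to1$ in probability.
\end{enumerate}
\end{theorem}
\begin{proof}
Part (1) follows from Proposition~\ref{p:upper} and \eqref{e:small}. We have $\E Z=\Pi_\kl(n)q^{-3n}$. So the Counting Theorem~\ref{t:counting} and Markov's inequality, applied to $q^n-Z$ and to $Z$, give part (3) and the upper bound in (2).

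For the lower bound in (2), fix $0<\beta<\theta-1$ and put $\rho:=\lceil1/\beta\rceil\geq2$. Write $c=c'e$ with $|c'|=\lceil\beta n\rceil$. Let $d'$ be a further random word of length $\lceil\beta n\rceil$, and put $d:=d'e$. We claim that
\begin{equation}\label{e:claim}
(a,b,c,d)\text{ is whp $(k,\ell)$-certified.}
\end{equation}
Given this, Markov's inequality shows that whp the triple $(a,b,c)$ is such that at least half of all choices of $d'$ yield a solution. Then $Z\geq q^{\beta n}/2$, and letting $\beta$ tend to $\theta-1$ finishes the proof.

Exchanging $(a,c)$ with $(b,d)$ does not change the distribution. To prove \eqref{e:claim}, it therefore suffices to treat $a\to b\as c\to d$ and $c\to d\as a\to b$. In both cases, a single variable will carry almost all of $e$.

We work at scale $n$, with $h=h(n)$ and $\lambda=\lambda(n)$. Write $a=a'a''$ and $b=b'b''$ with $|a''|=|b''|=5h$. We have $|a'|+|c'|=(1+\beta+o(1))n$ and $\theta>1+\beta$. Hence Proposition~\ref{p:matching} applies to the pairs $(a',c')$ and $(b',d')$, and also to $(c',a')$ and $(d',b')$. In either case, let $S$ and $T$ be the tilings it provides.

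Suppose that the two remaining pairs have tilings $S''$ and $T''$, where $S''$ is rigid, and where the proper tiles of each are one common long tile and at most $5h$ small ones. Since $5h\leq n^{9/10}$, no proper tile occurs more often in $TT''$ than in $SS''$. Since $k\ell\geq n/\log n$, we also have
\[
\cost_\ell(SS'')\leq(1-\delta)k+5h/\ell+O(1)\leq k.
\]
The Tiling Lemma~\ref{l:tiling} then gives the required justification. It remains to find $S''$ and $T''$.

\smallskip\noindent\emph{The arrow proportion $c\to d\as a\to b$.}
The remaining pairs are $(e,a'')$ and $(e,b'')$. Whp $a''$ and $b''$ have the same letter at some position $i$. Cut $e$ into $5h$ factors, all of which are letters except the $i$-th. Pair these factors with the letters of $a''$ to obtain $S''$, and with the letters of $b''$ to obtain $T''$. The long tiles agree, and $S''$ is rigid because all its second components are letters.

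\smallskip\noindent\emph{The arrow proportion $a\to b\as c\to d$.}
The remaining pairs are $(a'',e)$ and $(b'',e)$. Since $\beta<1$, we have $|e|=\Theta(n)$. Let $W$ be the window of $e$ preceded by exactly $h$ letters, and $W'$ the window followed by exactly $h$ letters. By Lemma~\ref{l:marks}, whp there are at least $h^2/16$ words $w0w'$ in which $w$ is a mark of $W$ and $w'$ is a mark of $W'$ in $e$. Given such an $e$, the probability that none of these words occurs in the middle fifth of $a''$ is at most
\[
\exp\left(-\left\lfloor\frac h{2\lambda+1}\right\rfloor\frac{h^2}{16}\,q^{-2\lambda-1}\right)=\exp\left(-n^{1/8-o(1)}\right).
\]
Whp the middle fifth of $b''$ contains the letter $0$. So whp
\[
a''=\alpha_1\,w\,0\,w'\,\alpha_2,\qquad b''=\alpha_3\,0\,\alpha_4,\qquad e=\gamma_1\,w\,u\,w'\,\gamma_2,
\]
where each $\alpha_i$ has length between $2h$ and $3h$, and each of $\gamma_1$, $\gamma_1w$, $\gamma_2$, $w'\gamma_2$ has length between $h$ and $2h$. Obtain $S''$ and $T''$ from
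\[
(\alpha_1,\gamma_1)(w,w)(0,u)(w',w')(\alpha_2,\gamma_2)\qquad\text{and}\qquad(\alpha_3,\gamma_1w)(0,u)(\alpha_4,w'\gamma_2)
\]
by chopping the first and the last tile of each rigidly. This produces at most $4h$ small tiles in each, and the common long tile is $(0,u)$. The tiling $S''$ is rigid because $w$ and $w'$ occur only once in $e$. This proves \eqref{e:claim}.
\end{proof}

\citet[\S10]{Antic24} suggests that the fragments may form a hierarchy of increasing expressive power. On words with many variables, any fixed relative increase of $k\ell\log k$ yields new proportions, whether it comes from variables or from occurrences.

\begin{corollary}\label{c:hierarchy}
For every $\epsilon>0$ there is a $k_0$ with the following property. If $k,k'\geq k_0$ and $\ell,\ell'\geq1$ are finite and
\[
k'\ell'\log k'\geq(1+\epsilon)\,k\ell\log k,
\]
then some word proportion holds in the $(k',\ell')$-fragment and in the full framework, but not in the $(k,\ell)$-fragment.
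\end{corollary}
\begin{proof}
Otherwise there is a sequence of counterexamples with $k,k'\to\infty$. Put $n:=\lceil(2+\epsilon)(k\ell\log k)/4\rceil$, and pass to a subsequence on which $n$ increases strictly. Then $(k\ell\log k)/n\to4/(2+\epsilon)<2$, whereas $\liminf(k'\ell'\log k')/n>2$. Four random words of length $n$ are whp $(k',\ell')$-certified by Corollary~\ref{c:certified}. By the Counting Theorem~\ref{t:counting}, whp they are not in proportion in the $(k,\ell)$-fragment. In view of Fact~\ref{f:certified}, this is a contradiction.
\end{proof}

\section{Conclusion}

We set out to find the fragments in which unrelated words stand in proportion. For uniformly random words of length $n$ and $k\to\infty$, equations become solvable when $k\ell\log_qk$ passes $n$, and almost all quadruples become proportions when it passes $2n$. With unrestricted occurrences, $q(q-1)$ variables are necessary and sufficient for either. That a proportion between long words of equal length holds in the full framework is thus little evidence of a relation between them. That it holds in a small fragment is strong evidence, and Proposition~\ref{p:upper} bounds the probability of a coincidence explicitly.

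Some questions remain. We have not determined what happens inside the \textbf{critical windows}: whether random equations are solvable at $\theta=1$, and whether random quadruples are proportions at $\theta=2$.

For a \textbf{fixed number of variables} $k>q(q-1)$, Proposition~\ref{p:upper} and Theorem~\ref{t:critical} place both transitions at $\ell=\Theta(n)$. We do not know whether they are sharp, nor from which $k$ on they differ.

Finally, our uniqueness arguments use that variables have non-empty values, and our estimates use the uniform distribution. It would be interesting to admit the \textbf{empty word} and to treat \textbf{other sources}, for which we expect the entropy rate to enter the thresholds.

\end{document}
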